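# A LINEAR LOWER BOUND ON THE CONICAL REMAINDER IN THE DUALS OF SPACES CONTAINING $\ell_\infty$

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ. Soit $Y$ un espace de Banach réel contenant une copie isomorphe de $\ell_\infty$. On montre que toute fonction convexe continue sur $Y$, à sous-niveaux bornés, possède un sous-gradient en lequel le reste du développement conique de sa conjuguée est minoré linéairement le long d'une demi-droite. Pour la duale de toute norme équivalente, on obtient la pente $2-\varepsilon$ en une fonctionnelle qui atteint sa norme. On ne peut pas, en général, prendre $\varepsilon=0$.

ABSTRACT. Let $Y$ be a real Banach space containing an isomorphic copy of $\ell_\infty$. We show that every continuous convex function on $Y$ with bounded sublevel sets has a subgradient at which the remainder of the conical development of its conjugate is bounded below linearly along a ray. For the dual of any equivalent norm, the slope $2-\varepsilon$ occurs at a norm-attaining functional, and in general one cannot take $\varepsilon=0$. In particular, under every equivalent norm, $Y$ has a proximinal hyperplane which is not strongly proximinal.

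**1. Introduction.** C. Lemaréchal and C. Sagastizábal [11] related the first order remainder of a convex function on $\mathbb R^n$ to that of its conjugate, and D. Azé [1] extended this study to arbitrary normed spaces. In his setting, growth of $g$ away from the set where it touches an affine minorant of slope $x$ corresponds to an upper estimate for the conical development of $g^*$ at $x$. One may ask whether these estimates can hold at all subgradients, at least for one well-chosen continuous coercive function. They can if the space has a locally uniformly rotund norm. Since the estimates allow large flat parts, one might hope for such a function on every space. Indeed, the usual norm of $\ell_\infty$ is everywhere firmly subdifferentiable in the sense of [1]: at each point, it satisfies the growth estimate for some subgradient.

We prove that "some" cannot be improved to "every", whichever function is chosen. Let $Y$ be a Banach space containing $\ell_\infty$, and let $g$ be continuous and convex on $Y$ with bounded sublevel sets. Then, at some point, the growth estimate fails even locally for a dense set of subgradients. At each of them, the conical remainder of $g^*$ has a linear lower bound along a ray (Theorem 4.1). For dual norms we find the best constant in this bound (Theorem 4.3 and Example 2). The proofs also apply to a space of R. Haydon [8] which does not contain $\ell_\infty$.

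For norms, it follows that some norm-attaining functional does not strongly expose its face of the unit ball. Earlier work gives this qualitative conclusion in three cases.

- For strictly convex norms on $\ell_\infty$, it follows from the theorems of Lindenstrauss and Troyanski that $\ell_\infty$ has no equivalent Kadec–Klee or weakly locally uniformly rotund norm (see [5, Section II.7], and [9] for a related space not containing $\ell_\infty$).
- For dual norms on $\ell_\infty=\ell_1^*$, it follows from the fact that a space with a strongly subdifferentiable norm is Asplund ([7], see also [2]).
- For all equivalent norms on $\ell_\infty/c_0$, it follows from the isometric copies of $\ell_\infty$ found by J. R. Partington [14].

A renorming of $\ell_\infty$ itself contains almost isometric copies of $\ell_\infty$ [14], but these give no control on norm attainment. To our knowledge, the case of an arbitrary norm is new, even qualitatively. Particular norms without strongly proximinal hyperplanes are known (see [13]), whereas our statement concerns every equivalent norm. It also contains a quantitative form of M. M. Day's theorem [4] that $\ell_\infty$ has no equivalent smooth norm.

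We borrow the nested cubes of Lindenstrauss and Troyanski, and the stabilization and reflection arguments of R. C. James [10] and Partington. The additional step is to adjust the radii of the cubes so that the limit point lies exactly on infinitely many corners of the body. Section 2 contains the definitions and two lemmas. The limit point is constructed in section 3, and the estimates on the remainder are derived in section 4.

**2. Notation and preliminary results.** Throughout, $Y$ is a real Banach space with closed unit ball $B_Y$, and $X=Y^*$. We write $B(y,\delta)$ for closed balls, $d(\cdot,S)$ for the distance to a set $S$, and $\sigma_S$ for its support function. The set of proper lower semicontinuous convex functions on $Y$ is $\Gamma_0(Y)$. For $g\in\Gamma_0(Y)$, the conjugate $g^*$ is defined on $X$. As in [1], its subgradients are taken in $Y$:
$$\partial g^*(x)=\{y\in Y: x\in\partial g(y)\}=\operatorname{argmin}\,(g-\langle x,\cdot\rangle).$$
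Let $\Phi$ be the set of nondecreasing functions $\alpha:\mathbb R_+\to[0,+\infty]$ which vanish exactly at $0$.

**Definition 1.** We call $x\in\partial g(y)$ a *firm subgradient* of $g$ at $y$ if there are $\alpha\in\Phi$ and $\delta>0$ such that
$$g(z)\ge g(y)+\langle x,z-y\rangle+\alpha\big(d(z,\partial g^*(x))\big)\quad\text{for all }z\in B(y,\delta).\tag{1}$$

Firm subdifferentiability at $y$ [1, Definition 2] means that $g$ has at least one firm subgradient at $y$. Uniform firm subdifferentiability at $y$ [1, Definition 3] means that, for some $\alpha\in\Phi$ and $\delta>0$,
$$g(z)\ge g(y)+\sigma_{\partial g(y)}(z-y)+\alpha(\|z-y\|)\quad\text{for all }z\in B(y,\delta).$$
It implies that every subgradient at $y$ is firm.

**Definition 2.** (See [1, Definition 5].) The function $g^*$ is *conically differentiable* at $x\in\operatorname{dom}g^*$ if
$$g^*(x+h)\le g^*(x)+\sigma_{\partial g^*(x)}(h)+o(\|h\|)\quad\text{as }h\to0 .$$

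By [1, Theorem 2.3], if (1) holds for all $z\in Y$, then $g^*$ is conically differentiable at $x$.

**Example 1.**

a) Suppose the norm is locally uniformly rotund, that is, $2\|y\|^2+2\|z_n\|^2-\|y+z_n\|^2\to0$ implies $z_n\to y$. For $g=\|\cdot\|^2$ and $x\in\partial g(y)$,
$$g(z)-g(y)-\langle x,z-y\rangle\ge g(z)+g(y)-2g\big(\tfrac{y+z}2\big).$$
The right side has a positive infimum on $\{\|z-y\|\ge t\}$ for each $t>0$. Hence $g$ is everywhere uniformly firmly subdifferentiable, and $g^*$ is conically differentiable at every subgradient of $g$.

b) Let $g$ be the supremum norm of $C(K)$, with $K$ compact. At every point $y$, the firm subgradients are weak* dense in $\partial g(y)$. For $y=0$, every $x$ with $\|x\|<1$ is firm. For $y\ne0$, consider the finite convex combinations $x=\sum\lambda_is_i\delta_{k_i}$, where $\lambda_i>0$, $s_i=\pm1$, the $k_i$ are distinct, and $s_iy(k_i)=\|y\|$. They are weak* dense in $\partial g(y)$. Choose disjointly supported continuous $f_i:K\to[0,1]$ with $f_i(k_i)=1$. Given $z$, truncate
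$$z+\sum_i\big(s_i\|z\|-z(k_i)\big)f_i$$
at the levels $\pm\|z\|$. The result belongs to $\partial g^*(x)$ and lies within $(\|z\|-\langle x,z\rangle)/\min\lambda_i$ of $z$. So (1) holds on all of $C(K)$ with $\alpha(t)=t\min\lambda_i$.

**Definition 3.** (See [8].) An infinite totally disconnected compact Hausdorff space $K$ is *subsequentially complete* if every sequence of pairwise disjoint clopen sets has a subsequence whose union has open closure.

The space $\beta\mathbb N$ has this property, and $C(\beta\mathbb N)=\ell_\infty$. In that case the clopen sets below may be read as subsets of $\mathbb N$. Haydon [8] constructed a subsequentially complete $K$ such that $C(K)$ has no subspace isomorphic to $\ell_\infty$. Our results need only the following assumption.

**(H)** *$Y$ has a subspace isomorphic to $C(K)$ for some subsequentially complete $K$.*

For a clopen set $M\subset K$, put
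$$Q(M)=\{v\in C(K):|v|\le1_M\}.$$
A *sign on $M$* is a continuous function $v$ with $|v|=1_M$. Since locally constant functions are dense in $C(K)$, the set $Q(M)$ is the closed convex hull of the signs on $M$.

Given pairwise disjoint clopen sets $A_j$ and $I\subset\mathbb N$, let $A_I$ be the closure of $\bigcup_{j\in I}A_j$. We call $I$ *admissible* if $I$ is infinite and $A_I$ is open. When $K$ is subsequentially complete, every infinite set of indices has an admissible subset.

**Lemma 2.1.** *Let $K$ be subsequentially complete and let $(A_j)$ be pairwise disjoint clopen sets.*

a) *If $I$ is admissible and $I\cap I'=\emptyset$, then $A_I\cap A_{I'}=\emptyset$.*

b) *Every infinite clopen set is the union of two disjoint infinite clopen sets.*

c) *If $u_j$ is a sign on $A_j$ for each $j$, there are an admissible $I$ and a sign $u$ on $A_I$ such that $u=u_j$ on $A_j$ for all $j\in I$.*

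*Proof.* a) For $j\in I'$, the open set $A_j$ misses $\bigcup_{i\in I}A_i$, hence misses $A_I$. Thus the open set $A_I$ misses $\bigcup_{j\in I'}A_j$, hence misses its closure.

b) An infinite clopen set $M$ contains a sequence of disjoint nonempty clopen sets. For this sequence, choose an admissible set $I$ of even indices. Then $A_I$ and $M\setminus A_I$ are infinite.

c) Choose an infinite $I_1$ such that the closure $P$ of $\bigcup_{j\in I_1}\{u_j=1\}$ is open, and then an admissible $I\subset I_1$. Take $u=1_{A_I\cap P}-1_{A_I\setminus P}$. $\square$

For a convex function $p$ on $C(K)$, we set
$$N(z,M;s)=\sup\{p(z+sv):v\in Q(M)\}.$$
This quantity is convex in $s$, increases with $M$, and is at least $p(z)$.

**Lemma 2.2.** *Let $K$ be subsequentially complete and let $p$ be convex and $1$-Lipschitz on $(C(K),\|\cdot\|_\infty)$. Let $Z\subset C(K)$ be compact, let $M$ be an infinite clopen set, and let $\delta>0$. There are disjoint infinite clopen sets $A,M'\subset M$ and a sign $u$ on $A$ such that, with $D=A\cup M'$, for all $z\in Z$ and $s\in[0,2]$,*
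$$N(z,E;s)\ge N(z,D;s)-\delta\quad\text{for every infinite clopen }E\subset D,$$
$$p(z+su+sw)\ge N(z,D;s)-\delta\quad\text{for every }w\in Q(M').$$

*Proof.* All the functions of $(z,s)$ involved are $1$-Lipschitz for the norm $\|z\|_\infty+|s|$. It therefore suffices to obtain both inequalities, with $\delta/2$ in place of $\delta$, on a finite $\delta/4$-net $(z_i,s_i)_{1\le i\le m}$ of $Z\times[0,2]$.

Choose an infinite clopen $D\subset M$ for which $\sum_iN(z_i,D;s_i)$ is within $\delta/8$ of its infimum over all such sets. If $D$ is replaced by an infinite clopen subset, no term increases, so each term decreases by at most $\delta/8$. This gives the first inequality.

Partition $D$ into infinite clopen sets $E_1,\dots,E_m,M'$. Choose signs $v_i$ on $E_i$ with
$$p(z_i+s_iv_i)\ge N(z_i,D;s_i)-\delta/4,$$
and put $A=\bigcup E_i$ and $u=\sum v_i$. Given $w\in Q(M')$, let $v=u-v_i+w$. Both $v_i+v$ and $v_i-v$ belong to $Q(D)$, so convexity yields
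$$p(z_i+s_iu+s_iw)\ge2p(z_i+s_iv_i)-p\big(z_i+s_i(v_i-v)\big)\ge N(z_i,D;s_i)-\delta/2.\qquad\square$$

**3. Corners of convex bodies.** In this section we assume (H) and construct a boundary point with many supporting functionals on an arbitrary bounded convex body.

Let $G\subset Y$ be bounded, closed and convex, with $0$ in its interior, and let $p$ be its gauge. Thus $p$ is sublinear and lies between two positive multiples of the norm, and
$$\partial p(y)=\{x\in X:x\le p,\ \langle x,y\rangle=p(y)\}.$$

Fix $\eta\in(0,1/8)$ and identify $C(K)$ with a subspace of $Y$. The numbers $\sup_{Q(M)}p$, for $M$ infinite and clopen, have a positive infimum $a$. Choose such a set $M$ with $(1-\eta)\sup_{Q(M)}p\le a$. It is again subsequentially complete. After replacing $K$ by this set and rescaling the embedding, we have
$$p\le\|\cdot\|_\infty\ \text{ on }C(K),\qquad \sup_{Q(M)}p\ge1-\eta\ \text{ for every infinite clopen }M.\tag{2}$$
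In particular, $p$ is $1$-Lipschitz on $(C(K),\|\cdot\|_\infty)$.

**Proposition 3.1.** *Under* (2), *there exist pairwise disjoint clopen sets $A_j$, functions $u\in Q(K)$ and $y\in C(K)$, functionals $x_j\in X$ with $x_j\le p$, a nonincreasing sequence $\rho_j\le1+\eta$, and an infinite set $J\subset\mathbb N$ such that*

a) $\lim_j\rho_j=\lim_j\langle x_j,y\rangle=p(y)>0$;

b) *for every admissible $I\subset J$, the function $u_I=u1_{A_I}$ satisfies*
$$p(y-2u_I)\le\rho_{\min I}\qquad\text{and}\qquad\liminf_{j\in I}\,\langle x_j,u_I\rangle\ge1-3\eta .$$

*Proof. Step 1: the cubes.* Put $\delta_j=\eta^24^{-j}/8$ for $j\ge0$, and $M_0=K$. At stage $j$, apply Lemma 2.2 to $M_j$, $\delta_j$ and
$$Z_j=\Big\{\sum_{i<j}b_iu_i:0\le b_i\le2\Big\}.$$
This produces disjoint sets $A_j$ and $M_{j+1}$, their union $D_j\subset M_j$, and a sign $u_j$ on $A_j$. The sets $A_j$ and $D_{j+1}$ are disjoint subsets of $D_j$. For $z\in Z_j$ and $s\in[0,2]$ we have
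$$N(z,D_{j+1};s)\ge N(z,D_j;s)-\delta_j,\tag{3}$$
$$p(z+su_j+sw)\ge N(z,D_j;s)-\delta_j\quad\text{for all }w\in Q(D_{j+1}).\tag{4}$$
These properties persist, with the same sequence $(\delta_j)$, if we pass to a subsequence of $(A_j,D_j,u_j)$ and relabel. By Lemma 2.1 c), we may thus assume that $A_{\mathbb N}$ is open and carries a sign $u$ equal to $u_j$ on each $A_j$.

*Step 2: the radii.* Put $c_j=1-2\eta+2^{-j}\eta$, $y_0=0$ and $r_0=1$. Write $N_j(s)=N(y_j,D_j;s)$. Given $y_j$ and $r_j$, set
$$y_{j+1}=y_j+r_ju_j\in Z_{j+1},$$
and let $r_{j+1}$ minimize $N_{j+1}(s)-c_{j+1}s$ over $[r_j,2]$. Then
$$N_j(s)\ge N_j(r_j)+c_j(s-r_j)\quad\text{for }s\in[r_j,2].\tag{5}$$
For $j\ge1$ this follows from the choice of $r_j$. For $j=0$ it follows from (2) and homogeneity.

We claim that
$$N_j(s)-2\delta_j\le N_{j+1}(s)\le N_j(s)\quad\text{for }s\in[r_j,2].\tag{6}$$
For $w\in Q(D_{j+1})$, both points $y_j\pm r_ju_j+sw$ lie in $y_j+sQ(D_j)$. This gives the second inequality. By convexity it also gives $2p(y_j+sw)\le N_{j+1}(s)+N_j(s)$. Taking the supremum over $w$ and using (3), we obtain the first.

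The choice of $r_{j+1}$, followed by (6) and (5), now shows that
$$c_{j+1}(r_{j+1}-r_j)\ge N_{j+1}(r_{j+1})-N_{j+1}(r_j)\ge c_j(r_{j+1}-r_j)-2\delta_j .$$
Since $c_j-c_{j+1}=2^{-j-1}\eta$, we get $r_{j+1}-r_j\le2^{-j-1}\eta$. Thus $r_j$ increases to a limit $r\le1+\eta$, and $r-r_j\le2^{-j}\eta$.

*Step 3: the point.* Define
$$y=ru-\sum_{j\ge0}(r-r_j)u_j,\qquad\rho_j=N_j(r).$$
The series converges uniformly. The function $y$ equals $r_ju$ on $A_j$ and $ru$ outside $\bigcup A_j$. Since $A_{\{j,j+1,\dots\}}\subset D_j$, we have
$$y-y_j\in rQ(D_j)\quad\text{for all }j.\tag{7}$$
By (2) and (6), the sequence $(\rho_j)$ is nonincreasing and
$$0<1-\eta-2\sum_i\delta_i\le\rho_j\le1+\eta .$$
For $0\le t\le2-r$, put
$$y_j(t)=y+(r+t-r_j)u_j=y_j+(r+t)u_j+(y-y_{j+1}).$$
By (7) and (4),
$$p(y_j(t))\ge N_j(r+t)-\delta_j.\tag{8}$$
From (7) we have $p(y)\le\rho_j$, and (8) with $t=0$ gives $p(y)\ge\rho_j-\delta_j-(r-r_j)$. Hence $\rho_j\to p(y)$.

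Let $I$ be admissible and let $j=\min I$. Subtracting $2u_I$ from $y$ changes it only on $A_I\subset D_j$. There it replaces coefficients of $u$ lying in $[1,r]$ by coefficients lying in $[-1,0]$. So $y-2u_I\in y_j+rQ(D_j)$, and $p(y-2u_I)\le\rho_j$.

*Step 4: the functionals.* Let $t_j=1/(j+2)$ and choose $x_j\in\partial p(y_j(t_j))$, the subdifferential being taken on the whole of $Y$. The $x_j$ are bounded and $y_j(t_j)\to y$ in norm. Therefore $\langle x_j,y\rangle\to p(y)$, which completes a).

For $w\in Q(D_{j+1})$, the point $y_j(t_j)+t_jw$ lies in $y_j+(r+t_j)Q(D_j)$. The subgradient inequality and (8) give
$$\sup_{w\in Q(D_{j+1})}|\langle x_j,w\rangle|\le\delta_j/t_j\longrightarrow0.\tag{9}$$
Next, by (8), (5) and the convexity of $N_j$,
$$(r+t_j-r_j)\langle x_j,u_j\rangle\ge p(y_j(t_j))-p(y)\ge N_j(r+t_j)-N_j(r)-\delta_j\ge c_jt_j-\delta_j .$$
Both $r-r_j$ and $\delta_j$ are $o(t_j)$, so
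$$\liminf_j\,\langle x_j,u_j\rangle\ge1-2\eta.\tag{10}$$

Finally, (2) implies $\sum_i|\langle x_j,u_i\rangle|\le1$. Along a subsequence of $j$, each $\langle x_j,u_i\rangle$ has a limit $a_i$, and $\sum|a_i|\le1$. Within this subsequence, choose $J=\{j_1<j_2<\cdots\}$ inductively so that
$$\sum_{i\ge j_1}|a_i|\le\frac\eta2,\qquad\sum_{l<k}|\langle x_{j_k},u_{j_l}\rangle-a_{j_l}|\le\frac\eta2\quad\text{for all }k.$$
Then
$$\sum_{i\in J,\ i<j}|\langle x_j,u_i\rangle|\le\eta\quad\text{for }j\in J.\tag{11}$$
If $I\subset J$ is admissible and $j\in I$, then
$$u_I=\sum_{i\in I,\ i<j}u_i+u_j+w\quad\text{with }w\in Q(D_{j+1}).$$
The second assertion of b) follows from (9), (10) and (11). $\square$

The $x_j$ support the body only approximately at $y/p(y)$, but their cluster points support it exactly. This leads to the following result.

**Theorem 3.2.** *Assume* (H). *Let $G\subset Y$ be bounded, closed and convex with $0$ in its interior, let $p$ be its gauge, and let $\varepsilon\in(0,1)$. There are $\bar y$ with $p(\bar y)=1$ and a sequence $(\xi_i)_{i\ge1}$ in $\partial p(\bar y)$ with the following property. For every $x\in X$, there exist a sequence $(z_n)$ in $G$ and a weak\* cluster point $\xi$ of $(\xi_i)$ such that*
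$$\lim_n\,\langle x,z_n-\bar y\rangle=0\qquad\text{and}\qquad\langle\xi,z_n\rangle\le-1+\varepsilon\ \text{ for all }n.\tag{12}$$

*Proof.* Apply Proposition 3.1 with $\eta=\varepsilon/8$, and put $\bar y=y/p(y)$. Choose pairwise disjoint admissible sets $J_i\subset J$ with $\min J_i\ge i$. Let $\xi_i$ be a weak* cluster point of $(x_j)_{j\in J_i}$. By a), $\xi_i\in\partial p(\bar y)$. By b),
$$\langle\xi_i,u_I\rangle\ge1-3\eta\quad\text{whenever $I$ is admissible and }J_i\subset I\subset J.\tag{13}$$

Let $x\in X$, and let $\mu$ be the measure on $K$ representing its restriction to $C(K)$. Starting from $L_0=\{1,2,\dots\}$, we construct infinite sets $L_n\subset L_{n-1}\cap[n,\infty)$ such that
$$I_n=\bigcup_{i\in L_n}J_i\ \text{ is admissible},\qquad|\mu|(A_{I_n})\le1/n .$$
By Lemma 2.1 a), the clopen sets $A_{J_i}$ are pairwise disjoint. Split $L_{n-1}\cap[n,\infty)$ into infinitely many infinite sets. Shrink each to an infinite set $L$ for which $\bigcup_{i\in L}A_{J_i}$ has open closure. These closures are pairwise disjoint, again by Lemma 2.1 a). One of them has $|\mu|$-measure at most $1/n$, and the corresponding set $L$ serves as $L_n$.

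Pick $i_n\in L_n$ and let $\xi$ be a weak* cluster point of $(\xi_{i_n})$. For $k\ge n$ we have $J_{i_k}\subset I_n$, so (13) gives $\langle\xi,u_{I_n}\rangle\ge1-3\eta$. Set
$$z_n=\rho_n^{-1}(y-2u_{I_n}).$$
As $\min I_n\ge n$, we have $z_n\in G$. Since $|\langle x,u_{I_n}\rangle|\le1/n$ and $\rho_n\to p(y)$, the first part of (12) holds. Finally, $\langle\xi,y\rangle=p(y)\le\rho_n\le1+\eta$, whence
$$\langle\xi,z_n\rangle\le\frac{-1+7\eta}{\rho_n}\le\frac{-1+7\eta}{1+\eta}\le-1+8\eta.\qquad\square$$

**4. Linear lower bounds on the remainder.** We now apply Theorem 3.2, first to sublevel sets of convex functions and then to unit balls.

**Theorem 4.1.** *Assume* (H). *Let $g\in\Gamma_0(Y)$, $x_0\in X$ and $\lambda>\inf(g-\langle x_0,\cdot\rangle)$. Suppose that*
$$G=\{z\in Y:g(z)-\langle x_0,z\rangle\le\lambda\}$$
*is bounded and contained in the interior of $\operatorname{dom}g$. Then there are a point $\bar y$ with $g(\bar y)-\langle x_0,\bar y\rangle=\lambda$, a constant $c>0$, and a norm dense set of $x\in\partial g(\bar y)$ with the following properties.*

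a) *There is $h\in X$ with $\|h\|\le1$, constant on $\partial g^*(x)$, such that*
$$g^*(x+th)\ge g^*(x)+\sigma_{\partial g^*(x)}(th)+ct\quad\text{for all }t\ge0 .$$
*In particular, $g^*$ is not conically differentiable at $x$.*

b) *The subgradient $x$ is not firm at $\bar y$.*

*Proof.* After subtracting $x_0$ and translating, we may assume that $x_0=0$ and $g(0)<\lambda$. The function $g$ is continuous on the interior of its domain. Hence $0$ is interior to $G$, and $g=\lambda$ on the boundary of $G$. Take $\bar y$ and $(\xi_i)$ from Theorem 3.2 with $\varepsilon=1/2$. Let $L>0$ bound the norms of the elements of $\partial g(\bar y)$, and put $\gamma=\lambda-g(0)>0$.

Each $\xi_i$ is nonzero and attains its maximum over $\{g\le\lambda\}$ at $\bar y$. Slater's condition holds and $\bar y$ is interior to $\operatorname{dom}g$. The multiplier rule therefore gives $\tau_i>0$ such that $\zeta_i=\tau_i\xi_i\in\partial g(\bar y)$. Since $\tau_i=\langle\zeta_i,\bar y\rangle$, we have $\gamma\le\tau_i\le L\|\bar y\|$.

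The functionals
$$x=(1-\theta)x'+\theta\sum_{i\ge1}2^{-i}\zeta_i,\qquad x'\in\partial g(\bar y),\quad0<\theta\le1,$$
form a norm dense subset of $\partial g(\bar y)$. Fix one of them and let $z\in\partial g^*(x)$. Then $g(z)-g(\bar y)=\langle x,z-\bar y\rangle$. This number is an average of $\langle x',z-\bar y\rangle$ and the $\langle\zeta_i,z-\bar y\rangle$, none of which exceeds it. Hence
$$\langle x-\zeta_i,z-\bar y\rangle=0\quad\text{for all $i$ and all }z\in\partial g^*(x).\tag{14}$$

Let $(z_n)$ and $\xi$ satisfy (12) for this $x$. Along a subnet, $\xi_i\to\xi$ weak* and $\tau_i\to\tau\ge\gamma$. Thus $\tau\xi\in\partial g(\bar y)$. Put
$$h=\frac{x-\tau\xi}{2L},\qquad c=\frac\gamma{2L}.$$
Then $\|h\|\le1$, and by (14) the functional $h$ equals $\langle h,\bar y\rangle$ throughout $\partial g^*(x)$. Since $\langle\xi,\bar y\rangle=1$ and $g(z_n)\le g(\bar y)$, we deduce from (12) that
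$$\liminf_n\,\langle h,z_n-\bar y\rangle\ge c,\qquad 0\le g(z_n)-g(\bar y)-\langle x,z_n-\bar y\rangle\longrightarrow0.\tag{15}$$
In particular, $\langle x,z_n\rangle-g(z_n)\to g^*(x)$. Assertion a) follows by letting $n\to\infty$ in
$$g^*(x+th)\ge\langle x,z_n\rangle-g(z_n)+t\langle h,z_n\rangle .$$

For b), let $\delta>0$ and choose $\kappa\in(0,1]$ with $\kappa\operatorname{diam}G\le\delta$. The points $w_n=\bar y+\kappa(z_n-\bar y)$ lie in $B(\bar y,\delta)$. Convexity and (15) give
$$g(w_n)-g(\bar y)-\langle x,w_n-\bar y\rangle\longrightarrow0 .$$
On the other hand, $d(w_n,\partial g^*(x))\ge\langle h,w_n-\bar y\rangle\ge\kappa c/2$ for large $n$. So no $\alpha\in\Phi$ satisfies (1). $\square$

Neither assumption on $G$ can be omitted. All subgradients of a linear function are firm, and so are all subgradients of the indicator function of a point. Example 1 b) shows that the firm subgradients at $\bar y$ may still be weak* dense in $\partial g(\bar y)$.

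**Corollary 4.2.** *Assume* (H).

a) *Let $g$ be continuous and convex on $Y$, with bounded sublevel sets. Every level set $\{g=\lambda\}$ with $\lambda>\inf g$ contains a point $\bar y$ as in Theorem 4.1.*

b) *Let $g\in\Gamma_0(Y)$ be uniformly firmly subdifferentiable at an interior point $y_0$ of its domain. Then $y_0$ is a norm limit of points at which some subgradient is not firm.*

*Proof.* Assertion a) is the case $x_0=0$ of the theorem. For b), take $x_0\in\partial g(y_0)$ and put $m=g(y_0)-\langle x_0,y_0\rangle$. For small $\rho>0$, the ball $B(y_0,\rho)$ lies in the interior of $\operatorname{dom}g$, and $g-\langle x_0,\cdot\rangle\ge m+\alpha(\rho)$ on its boundary. If $m<\lambda<m+\alpha(\rho)$, convexity places the set $G$ inside this ball, and Theorem 4.1 applies. $\square$

The dual norm is the conjugate of the indicator function of $B_Y$. Its subdifferential at a unit functional $x$ is the face
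$$F(x)=\{z\in B_Y:\langle x,z\rangle=1\}.$$
When this face is nonempty, the remainder $\|x+h\|-\|x\|-\sigma_{F(x)}(h)$ is at most $2\|h\|$. Under (H), no renorming improves this trivial bound.

**Theorem 4.3.** *Let $Y$ satisfy* (H) *and carry any equivalent norm, and let $\varepsilon\in(0,1)$. There are unit functionals $x,h\in X$ with $F(x)\ne\emptyset$ such that*
$$\|x+th\|\ge\|x\|+\sigma_{F(x)}(th)+(2-\varepsilon)t\quad\text{for all }t\ge0.\tag{16}$$
*Moreover, $h=-1$ on $F(x)$, and there are $z_n\in B_Y$ with $\langle x,z_n\rangle\to1$ and $\langle h,z_n\rangle\ge1-\varepsilon$. In particular, $d(z_n,F(x))\ge2-\varepsilon$ for all $n$.*

*Proof.* Apply Theorem 3.2 to $G=B_Y$ and take $x=\sum_{i\ge1}2^{-i}\xi_i$. Then $\|x\|=1$ and $\bar y\in F(x)$. Let $(z_n)$ and $\xi$ satisfy (12), and put $h=-\xi$. Every $\xi_i$ equals $1$ on $F(x)$, hence so does $\xi$. Thus $\|h\|=1$ and $\sigma_{F(x)}(th)=-t$. Finally,
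$$\|x+th\|\ge\limsup_n\,\langle x+th,z_n\rangle\ge1+(1-\varepsilon)t.\qquad\square$$

We record four consequences, valid for every equivalent norm under (H).

- The functionals $x$ and $-h$ both support $B_Y$ at $\bar y$, and their distance is at least $2-\varepsilon$. This sharpens Day's theorem.
- We have $\|\bar y+z_n\|\to2$, while $(z_n)$ does not converge weakly to $\bar y$. This recovers the absence of a weakly locally uniformly rotund norm.
- The hyperplane $\ker x$ is proximinal, and the nearest points to $\bar y$ form the set $\bar y-F(x)$. The minimizing sequence $\bar y-z_n/\langle x,z_n\rangle$ stays away from this set. So $\ker x$ is not strongly proximinal in the sense of [6].
- The dual norm is not strongly subdifferentiable at $x$, so allowing subgradients in $Y^{**}$ does not restore the conical development. Indeed, suppose its difference quotients at $x$ converged uniformly on bounded sets. By the Krein–Šmulian theorem their sublinear limit would be weak* lower semicontinuous, and hence equal to $\sigma_{F(x)}$. This contradicts (16).

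**Example 2.** One cannot take $\varepsilon=0$ in (16). Equip $\ell_\infty$ with the norm given by
$$\|y\|^2=\|y\|_\infty^2+q(y)^2,\qquad q(y)^2=\sum_k2^{-k}y_k^2 .$$
For $y,z$ in its unit ball, the parallelogram law for $q$ gives
$$\|y+z\|^2+\|y-z\|^2\le4\|y\|_\infty^2+4\|z\|_\infty^2+2q(y)^2+2q(z)^2\le8-2q(y)^2 .$$
Let $x,h$ be unit functionals and let $y\in F(x)$. For $t>0$, choose $z_t$ in the unit ball with $\langle x+th,z_t\rangle\ge\|x+th\|-t^2$. As $t\downarrow0$, we have $\langle x,z_t\rangle\to1$, and so $\|y+z_t\|\to2$. Therefore
$$\limsup_{t\downarrow0}\frac{\|x+th\|-1-\sigma_{F(x)}(th)}t\le\limsup_{t\downarrow0}\|z_t-y\|\le\big(4-2q(y)^2\big)^{1/2}<2 .$$

For Dedekind $\sigma$-complete Banach lattices, the question raised in the introduction has a complete answer.

**Corollary 4.4.** *Let $Y$ be a Dedekind $\sigma$-complete Banach lattice, and let $\mathcal C$ be the class of continuous convex functions on $Y$ with bounded sublevel sets. The following are equivalent.*

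a) *The norm of $Y$ is order continuous.*

b) *Some $g\in\mathcal C$ is everywhere uniformly firmly subdifferentiable.*

c) *Some $g\in\mathcal C$ has only firm subgradients at every point.*

d) *For some $g\in\mathcal C$, the conjugate $g^*$ is conically differentiable at every subgradient of $g$.*

*Proof.* An order continuous Banach lattice has an equivalent locally uniformly rotund norm [3]. So a) implies b) and d) by Example 1 a), and b) implies c). A Dedekind $\sigma$-complete Banach lattice which is not order continuous contains an isomorphic copy of $\ell_\infty$ [12, Propositions 1.a.7 and 1.a.8]. In that case Corollary 4.2 a) excludes both c) and d). $\square$

**Résumé substantiel en français.** D. Azé [1] a relié la différentiabilité conique de la conjuguée $g^*$ d'une fonction convexe à des minorations de la forme
$$g(z)\ge g(y)+\langle x,z-y\rangle+\alpha\big(d(z,\partial g^*(x))\big),$$
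où $\alpha$ est croissante et ne s'annule qu'en $0$. Disons que le sous-gradient $x$ est ferme en $y$ lorsqu'une telle minoration a lieu au voisinage de $y$. La norme usuelle de $\ell_\infty$ possède un sous-gradient ferme en chaque point. Nous montrons qu'aucune fonction convexe continue sur cet espace, à sous-niveaux bornés, n'a tous ses sous-gradients fermes.

Plus précisément, soient $Y$ un espace de Banach contenant $\ell_\infty$ et $g$ une telle fonction sur $Y$. Chaque ensemble $\{g=\lambda\}$, où $\lambda>\inf g$, contient un point dont les sous-gradients non fermes sont denses en norme dans le sous-différentiel. Pour un ensemble dense de ces sous-gradients, le reste du développement conique de $g^*$ est minoré linéairement le long d'une demi-droite. Dans le cas d'une norme duale, la pente peut être prise égale à $2-\varepsilon$ pour tout $\varepsilon\in(0,1)$, mais pas toujours à $2$.

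La démonstration utilise des cubes dont les rayons sont ajustés à chaque étape. Elle vaut aussi pour un espace de Haydon qui ne contient pas $\ell_\infty$. Enfin, un treillis de Banach $\sigma$-complet porte une fonction convexe continue à sous-niveaux bornés dont tous les sous-gradients sont fermes si et seulement si sa norme est continue pour l'ordre.
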